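\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sn}[1]{[\![#1]\!]}

\title{Optimal Tests for Constancy of the Variance and the Dynamics\\ of a Time Series under a Rough Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

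\begin{document}
\maketitle

\begin{abstract}
We determine how much an unknown trend can hide about changes in a short-range dependent time series. Let the trend be H\"older continuous with exponent $\gamma$, where $1/(2K+2)<\gamma<1/(2K)$ for an integer $K$. For a general class of nonlinear stationary noise processes, we find the exact limit of the best attainable power against locally asymptotically normal changes in any feature of the noise. A change of order $n^{-1/2}$ is undetectable if and only if it acts only on the joint cumulants of order at most $K$. For the hypothesis of a constant variance, we construct a test that attains the optimal power without knowing the marginal law or the dynamics of the noise. Its validity requires only two moments and a mixing condition. However small $\gamma$ is, the test of the corresponding order has power against variance changes of order $n^{-1/2}$ for every non-Gaussian noise process. For Gaussian noise and $\gamma<1/4$, no test does.
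\end{abstract}

\section{Introduction}

Whether the variance of a time series stays constant is usually decided from local sums of squares. Incl\'an and Tiao \cite{IT} do this for independent data and Lee and Park \cite{LP} for linear processes. Dette, Wu and Zhou \cite{DWZ}, Gao et al.\ \cite{Gao} and Schmidt, Wornowizki, Fried and Dehling \cite{SWFD} admit a nonparametric trend. The last paper, which is our starting point, studies the model
\begin{equation}\label{model}
X_i=\sigma(i/n)Y_i+\mu(i/n),\qquad 1\le i\le n,
\end{equation}
where $(Y_i)$ is a stationary mixing process with unknown law. Its authors note that, after differencing, their test tolerates increments of the trend up to the order $n^{-1/4}$. They also propose to test other characteristics in the same way, such as the kurtosis or the second order structure \cite[Section 4]{SWFD}. Mies \cite{Mies} treats general functions of moments, under a $p$-variation condition with $p<4$.

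The exponent $1/4$ is familiar from regression with independent errors. A mean with H\"older exponent $\gamma$ contributes a term $n^{-2\gamma}$ to the minimax rate for estimating the variance function (Wang, Brown, Cai and Levine \cite{WBCL}) and for testing its constancy (Kotekal and Kundu \cite{KK}). These are worst-case rates, attained for normal errors. For recent work on random designs see \cite{AL,DMRW}, and for sharp nonparametric tests of constant volatility see \cite{BR}. None of these results says what the best test can achieve for a given noise process, or which changes can still be found when $\gamma<1/4$.

We answer both questions. A change of order $n^{-1/2}$ in the law of the noise is described by a score $g$, an element of a Hilbert space whose squared norm is the long run variance. If $1/(2K+2)<\gamma<1/(2K)$, the best power at level $\eta$ converges to
\[
\Phi\big(\operatorname{dist}(g,\cN_K)-z_\eta\big),\qquad z_\eta=\Phi^{-1}(1-\eta).
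\]
The space $\cN_K$ consists exactly of those changes that add a polynomial of degree at most $K$ to the logarithm of each joint characteristic function of the increments. Thus the trend erases the autocovariances at all lags when $\gamma$ falls below $1/4$, the third order cumulants below $1/6$, the fourth order cumulants below $1/8$, and so on. For example, when $\gamma$ passes $1/4$, the information about a change in an autoregressive coefficient drops by exactly its Gaussian value.

For the variance, we give one test for each $K$ that attains this bound without using any model for the noise. A change of scale acts on all cumulants at once. For this reason the barrier at $\gamma=1/4$ is present for every Gaussian process and for no other process.

Several of the ideas that we use have a history. That non-normality can separate a signal from an additive disturbance goes back to errors-in-variables models; see Reiers\o l \cite{Rei}. The closest recent results are those of Mackey, Syrgkanis and Zadik \cite{MSZ} and Jin, Mackey and Syrgkanis \cite{JMS}. They show that, in the partially linear model with independent observations, non-Gaussian treatment noise permits higher order insensitivity to nuisance errors and Gaussian noise does not; \cite{JMS} uses empirical cumulants and Appell-type polynomials. Projecting a score off the higher derivatives of a known likelihood, the basis of Bhattacharyya \cite{Bha}, appears in \cite{WL,BJW}. Random means with matched moments underlie the lower bounds in \cite{WBCL,KK}. The biorthogonality of Appell polynomials and derivatives of a measure is known from \cite{ADKS}. Empirical characteristic functions are used for efficient inference in \cite{Feu,CF} and for volatility changes in \cite{WFM}. Adaptation to an unknown innovation law in ARMA models is due to Kreiss \cite{Kre}.

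The difficulty in our problem is that the likelihood is unknown and does not factorize, and that $\cN_K$ has infinite dimension for $K\ge2$. The lower bound therefore needs serially dependent trends, and the test has to satisfy infinitely many constraints without losing information.

Section 2 contains the assumptions and the main results. Section 3 states the main steps of the proofs and derives the theorems from them. Section 4 discusses extensions and limitations. The remaining proofs are in the appendix.

\section{Main Results}

\subsection{Basic Definitions and Assumptions}

Let $Y=(Y_i)_{i\in\Z}$ be strictly stationary, with law $P$ and strong mixing coefficients
\[
\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Y_i,i\le0),\ B\in\sigma(Y_i,i\ge k)\}.
\]
Put $\alpha(k)=1$ for $k\le 0$. Throughout we assume
\begin{itemize}
\item[(A1)] $\E Y_0=0$, $0<\E Y_0^2<\infty$ and $\sum_{k\ge1}k\,\alpha(k)<\infty$.
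\end{itemize}
The variance of $Y_0$ is unknown, so the null hypothesis in \eqref{model} can be written as $\sigma\equiv1$. We fix an integer $K\ge1$ and a level $\eta\in(0,1/2)$. We write $\mu_i=\mu(i/n)$ and, for a fixed $L>0$,
\[
\cM_\gamma=\{\mu:[0,1]\to\R:\ |\mu(x)-\mu(y)|\le L|x-y|^\gamma\text{ for all }x,y\}.
\]

Let $\cC$ be the space of smooth functions of finitely many coordinates of $Y$ that are bounded together with all their derivatives. Let $\tau^kF=F((Y_{j+k})_j)$, and define the long run covariance and variance
\[
\langle F,G\rangle=\sum_{k\in\Z}\Cov(F,\tau^kG),\qquad \|F\|^2=\langle F,F\rangle .
\]
Let $\cH$ be the Hilbert space obtained from $\cC$ by factoring out the elements of norm zero and completing. In $\cH$, constants vanish and $\tau F=F$. The norm of $L^p(P)$ is written $\|\cdot\|_p$. For a tuple $\nu=(j_1,\dots,j_r)\in\Z^r$, put $|\nu|=r$ and $\partial_\nu=\partial^r/\partial y_{j_1}\cdots\partial y_{j_r}$.

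Our test needs only (A1). Optimality statements need a substitute for a smooth likelihood.

\begin{definition}
The noise is \emph{regular} if, in addition to (A1), the following conditions hold.
\begin{itemize}
\item[(A2)] $\E|Y_0|^p<\infty$ for some $p>\max(2K,4)$, and $\alpha(k)=O(k^{-q})$ for every $q$.
\item[(A3)] For $1\le|\nu|\le K$ there are functions $S_\nu$ of $Y$ with $\E\,\partial_\nu F=\E(FS_\nu)$ for all $F\in\cC$. Uniformly in $\nu$ and $k\ge1$,
\[
\|S_\nu\|_4\le C,\qquad \big\|S_\nu-\E\big(S_\nu\mid Y_j:\operatorname{dist}(j,\nu)\le k\big)\big\|_4\le Ck^{-K-1}.
\]
\end{itemize}
\end{definition}

If $Y$ has smooth joint densities $f$, then $S_\nu$ corresponds to $(-1)^{|\nu|}\partial_\nu f/f$. For instance, let $Y$ be a Markov chain of finite order with a positive $C^K$ transition density, whose logarithmic derivatives of orders $1,\dots,K$ have $4K$ moments. Then $S_\nu$ is a sum of a bounded number of products of at most $K$ such derivatives, and it depends only on coordinates within a fixed distance of $\nu$. Hence (A3) holds. This covers smooth nonlinear autoregressions and ARCH processes with normal innovations.

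By Lemma \ref{lem:ql}, each $S_\nu$ is an element of $\cH$. We put
\[
\cN_K=\overline{\operatorname{span}}\{S_\nu:1\le|\nu|\le K\}\subset\cH,\qquad d_K(g)=\inf_{s\in\cN_K}\|g-s\| .
\]

The time profile of a change is a function $h$ of bounded variation on $[0,1]$ with $\int h=0$ and $\int h^2=1$. This includes multiple breaks and gradual changes. Put
\[
a_i=\frac{h(i/n)}{\sqrt n},\qquad \Delta_n(F)=\sum_{i=1}^na_i(\tau^iF-\E F).
\]
For $F\in\cC$ we omit the boundedly many terms that involve coordinates outside $\{1,\dots,n\}$.

\begin{definition}\label{def:score}
A sequence $P_n$ of laws for $(Y_1,\dots,Y_n)$ has \emph{score} $g\in\cH$ if the density $L_n$ of its absolutely continuous part with respect to $P$ satisfies
\[
\lim_{\cC\ni F\to g}\ \limsup_{n\to\infty}\ \E\min\Big(1,\big|L_n-e^{\Delta_n(F)-\|F\|^2/2}\big|\Big)=0 .
\]
\end{definition}

This is local asymptotic normality. When $g$ is a random variable of the kind in Lemma \ref{lem:ql}, it says that $\log L_n=\Delta_n(g)-\|g\|^2/2+o_P(1)$.

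\subsection{The Optimal Power}

We observe $X=Y+\mu$ and test the noise law $P$ against $P_n$. The best power that can be guaranteed is
\[
\pi_n=\sup\Big\{\inf_{\mu\in\cM_\gamma}\E_{P_n}\psi(Y+\mu):\ \sup_{\mu\in\cM_\gamma}\E_P\,\psi(Y+\mu)\le\eta\Big\}.
\]
Here $\psi:\R^n\to[0,1]$ ranges over all tests, including those that depend on $P$ and $P_n$.

\begin{theorem}\label{thm:main}
Let the noise be regular, let $1/(2K+2)<\gamma<1/(2K)$, and let $P_n$ have score $g$. Then
\[
\lim_{n\to\infty}\pi_n=\Phi\big(d_K(g)-z_\eta\big).
\]
This power is approached arbitrarily closely by tests that have asymptotic level at most $\eta$, uniformly over $\cM_\gamma$, under every noise law satisfying (A1).
\end{theorem}

To describe $\cN_K$, let $D^0=(Y_1-Y_0,\dots,Y_m-Y_{m-1})$ and $\phi(t)=\E e^{\ii t\cdot D^0}$ for $t\in\R^m$. By Le Cam's third lemma, $\langle g,e^{\ii t\cdot D^0}\rangle$ is the first order shift of the empirical characteristic function under a change with score $g$. We extend $\langle g,\cdot\rangle$ linearly to complex functions.

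\begin{theorem}\label{thm:crit}
Let the noise be regular and $g\in\cH$. Then $d_K(g)=0$ if and only if, for every $m$, there is a polynomial $p_m$ of degree at most $K$ such that
\[
\langle g,e^{\ii t\cdot D^0}\rangle=p_m(t)\,\phi(t)\qquad\text{for all }t\in\R^m .
\]
\end{theorem}

The condition says that the derivative of $\log\phi$ is $p_m$. This is what we mean by a change that acts only on the cumulants of order at most $K$.

\begin{example}\label{ex}
Let $Y_i=\beta Y_{i-1}+\varepsilon_i$ with $|\beta|<1$. Suppose that the independent centered innovations have enough moments for (A2) and a $C^K$ density $f$ with $s_q=(-1)^qf^{(q)}/f\in L^4(f)$ for $q\le K$. The process is geometrically mixing \cite{Mok}. Moreover, $\partial/\partial y_j=\partial/\partial\varepsilon_j-\beta\,\partial/\partial\varepsilon_{j+1}$, and this relation is inverted by a geometric series. So the noise is regular, and $\cN_K$ is spanned by the products $\prod_ls_{q_l}(\varepsilon_{j_l})$ with distinct $j_l$ and $\sum_lq_l\le K$. Products of centered factors are orthogonal in $\cH$ unless their sets of sites are translates of each other. This gives the following values.
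\begin{enumerate}
\item Replacing $\beta$ at time $i$ by $\beta+a_i$ has the usual score $g=Y_{-1}s_1(\varepsilon_0)=\sum_{k\ge1}\beta^{k-1}\varepsilon_{-k}s_1(\varepsilon_0)$. With $J=\E s_1(\varepsilon_0)^2$,
\[
d_K(g)^2=\frac{J}{1-\beta^2}\min_c\E\Big(\varepsilon_0-\sum_{q=1}^{K-1}c_qs_q(\varepsilon_0)\Big)^2 .
\]
This equals $J\Var(\varepsilon_0)/(1-\beta^2)$ for $K=1$ and $(J\Var(\varepsilon_0)-1)/(1-\beta^2)$ for $K=2$. The loss is the Gaussian information $1/(1-\beta^2)$.
\item By Theorem \ref{thm:opt} below, a change of scale has score $g=\varepsilon_0s_1(\varepsilon_0)-1$ in $\cH$. Let the innovations be centered gamma variables with shape $r>4K$. Then $1,s_1,\dots,s_K$ span the polynomials of degree at most $K$ in the reciprocal of the uncentered variable. The norm of the monic Laguerre polynomial of degree $K+1$ gives
\[
d_K(g)^2=(K+1)!\,\Gamma(r-K+1)/\Gamma(r).
\]
The first three values are $2$, $6/(r-1)$ and $24/((r-1)(r-2))$.
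\item For standard normal innovations, $s_q$ is the $q$th Hermite polynomial. A change of skewness, with score $s_3(\varepsilon_0)$, loses no information for $K\le2$ and all of it for $K\ge3$. The transition is at $\gamma=1/6$. For a change of kurtosis, with score $s_4(\varepsilon_0)$, it is at $\gamma=1/8$.
\end{enumerate}
\end{example}

\subsection{An Adaptive Test for Constancy of the Variance}\label{sec:test}

We return to \eqref{model} and assume only (A1) about the noise. The trend may depend on $n$, subject to
\begin{itemize}
\item[(M)] $\displaystyle\frac1n\sum_{i=1}^{n-1}\min(1,|\mu_{i+1}-\mu_i|)^{K+1}=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$.
\end{itemize}
This holds for every sequence in $\cM_\gamma$ if $\gamma>1/(2K+2)$, so limits proved under (M) are uniform over $\cM_\gamma$. It also holds for trends of finite $p$-variation with $p<2K+2$. In both cases one may add $O(n^{1/2-\epsilon})$ jumps of arbitrary heights.

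For large $n$, put $m=\lceil\log\log n\rceil$, $N=n-m$ and $\cT=(2^{-m}\Z\cap[-m,m])^m$. Consider the real vector space of functions $w:\cT\to\mathbb C$ with $w(-t)=\overline{w(t)}$, with inner product $(v,w)=\sum_tv(t)\overline{w(t)}$ and norm $|\cdot|$. It contains
\[
Z_i(t)=e^{\ii t\cdot D_i},\qquad D_i=(X_{i+1}-X_i,\dots,X_{i+m}-X_{i+m-1}),\qquad \hat\phi=\frac1N\sum_{i=1}^NZ_i .
\]
Let $\mathcal P_K$ be the polynomials in $\ii t$ of degree at most $K$ with real coefficients. Let $\hat Q$ be the orthogonal projection onto the orthogonal complement of $\{p\hat\phi:p\in\mathcal P_K\}$. This projection removes the trend.

Split $\{1,\dots,N\}$ into $b=\lfloor N/\ell\rfloor$ consecutive blocks $B_j$ of length $\ell=\lfloor n^{1/4}\rfloor$, discarding any remainder. With $\lambda=e^{-m^3}$, define
\[
\hat\Sigma=\frac1{b\ell}\sum_{j=1}^b\Big(\sum_{i\in B_j}\hat QZ_i\Big)^{\otimes2},\qquad
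\hat v(t)=\frac{\hat\phi(t)-\hat\phi((1-\lambda)t)}{\lambda},\qquad
\hat w=(\hat\Sigma+m^{-1})^{-1}\hat Q\hat v .
\]
Here $\hat\Sigma$ is a subsampling estimator \cite{Car} of the long run covariance, and $\hat v$ estimates the effect of a change of scale. For a weight function $\omega$ of bounded variation, put
\begin{equation}\label{stat}
T_n(\omega)=\frac1{\hat\kappa\sqrt n}\sum_{i=1}^N\omega(i/n)\,(Z_i,\hat w),\qquad \hat\kappa^2=\max\big((\hat w,\hat\Sigma\hat w),m^{-1}\big).
\end{equation}
If the profile $h$ is specified, we reject for $T_n(h)>z_\eta$. Otherwise we reject when
\[
C_n=\int_0^1T_n(1_{[0,x]})^2\,dx
\]
exceeds the $(1-\eta)$-quantile of $\int_0^1B(x)^2dx$, where $B$ is a Brownian bridge.

The power is governed by a quantity that is defined for every noise process. Let $\cO_K$ be the set of all $F\in\cC$ that depend only on differences of the coordinates and satisfy $\E\,\partial_\nu F=0$ for $1\le|\nu|\le K$. Put
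\[
\Lambda(F)=\sum_j\E(Y_j\,\partial_jF),\qquad I_K=\sup_{F\in\cO_K}\big(2\Lambda(F)-\|F\|^2\big)\in[0,\infty].
\]

\begin{theorem}\label{thm:test}
Assume (A1) and (M), and let $\sigma(x)=\exp(\vartheta h(x)/\sqrt n)$ with $\vartheta\ge0$.
\begin{enumerate}
\item[(a)] If $\vartheta=0$, both tests have asymptotic level at most $\eta$.
\item[(b)] If $0<I_K<\infty$, then, in distribution,
\[
T_n(h)\to N\big(\vartheta\sqrt{I_K},1\big),\qquad C_n\to\int_0^1\Big(B(x)+\vartheta\sqrt{I_K}\int_0^xh\Big)^2dx .
\]
\item[(c)] If $I_K=\infty$ and $\vartheta>0$, the power of both tests tends to one.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:opt}
Assume (A1).
\begin{enumerate}
\item[(a)] We have $I_1>0$. For $K\ge2$, we have $I_K>0$ if and only if $Y$ is not a Gaussian process.
\item[(b)] If the noise is regular, the laws of $(e^{\vartheta a_i}Y_i)_{i\le n}$ have score $\vartheta g_\sigma$, where $g_\sigma=Y_0S_{(0)}-1$. Moreover, $I_K=d_K(g_\sigma)^2$. Thus, whenever $I_K>0$, the test based on $T_n(h)$ attains the optimal power of Theorem \ref{thm:main}.
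\item[(c)] If $Y$ is Gaussian, $0<\gamma<1/4$ and $\sup_x|\sigma(x)-1|=o(n^{-2\gamma}/\log n)$, then every sequence of tests satisfies
\[
\inf_{\mu\in\cM_\gamma}\E\,\psi_n(\sigma Y+\mu)\le\sup_{\mu\in\cM_\gamma}\E\,\psi_n(Y+\mu)+o(1).
\]
\end{enumerate}
\end{theorem}

\section{Outline and Main Ideas of the Proofs}

There are three main steps. A random trend can imitate any change in $\cN_K$. The statistics in $\cO_K$, whose means are insensitive to the trend, capture everything orthogonal to $\cN_K$. Finally, the empirical projection $\hat Q$ produces such statistics accurately enough when the noise law is unknown. The auxiliary statements of this section are proved in the appendix.

\subsection{Imitating a Change by a Random Trend}

Fix a smooth compactly supported $\chi:\R\to[0,1]$ with $\chi=1$ on $[-1,1]$. For $F\in\cC$, $v=\|F\|^2$, $R\ge1$ and $0\le\theta\le1$, put
\[
u_\theta(x)=e^{\theta x-\theta^2v/2}\,\chi\Big(\frac{x-\theta v}{R}\Big),\qquad U_\theta^F=u_\theta(\Delta_n(F)).
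\]
Then $0\le U_0^F\le1$, and $U_1^F$ is a truncated likelihood ratio. Differentiation gives
\begin{equation}\label{pde}
\partial_\theta u_\theta(x)=x\,u_\theta(x)-v\,u_\theta'(x).
\end{equation}

\begin{proposition}\label{prop:imit}
Let the noise be regular. Below, the suprema run over all tests, $F\in\cC$ satisfies $\|F-s\|\le1$, and $C_R$ does not depend on $F$.
\begin{enumerate}
\item[(a)] Let $\gamma<1/(2K)$ and let $s$ be a finite linear combination of the $S_\nu$. There are random vectors $\zeta^0,\zeta^1\in\R^n$, independent of $Y$ and bounded in each coordinate by a deterministic $o(n^{-\gamma})$, such that
\[
\limsup_{n\to\infty}\ \sup_\psi\big|\E[\psi(Y+\zeta^1)U_0^F]-\E[\psi(Y+\zeta^0)U_1^F]\big|\le C_R\|F-s\| .
\]
\item[(b)] We have $\Lambda=\langle g_\sigma,\cdot\rangle$ on $\cC$. For $s=\vartheta g_\sigma$,
\[
\limsup_{n\to\infty}\ \sup_\psi\big|\E[\psi((e^{\vartheta a_i}Y_i)_i)U_0^F]-\E[\psi(Y)U_1^F]\big|\le C_R\|F-s\| .
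\]
\end{enumerate}
\end{proposition}

A vector with entries bounded by $Ln^{-\gamma}/2$ extends by linear interpolation to a function in $\cM_\gamma$. So $\zeta^0$ and $\zeta^1$ are admissible trends for large $n$. They are sums of independent overlapping bumps. Their laws approximately solve an evolution equation of order $K$, and integration by parts transfers its generator to the noise. The likelihood of the resulting mixture is never computed.

\subsection{The Statistics that Ignore the Trend}

\begin{proposition}\label{prop:dual}
If the noise is regular, the closure of $\cO_K$ in $\cH$ is $\cN_K^\perp$.
\end{proposition}

This does not follow from the density of $\cC$, because $\cN_K^\perp$ has infinite codimension. We prove it by correcting an approximation with Appell polynomials, at a cost that does not depend on the number of lags.

By a \emph{dyadic polynomial} we mean a real trigonometric polynomial in $D^0$, for some $m$, whose frequencies are dyadic rationals.

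\begin{lemma}\label{lem:trig}
Assume (A1), and let $\Lambda'$ be either $\Lambda$ or $\langle g,\cdot\rangle$ with $g\in\cH$.
\begin{enumerate}
\item[(a)] For $F\in\cO_K$ there are centered dyadic polynomials $F^{(j)}\in\cO_K$ with $\|F^{(j)}-F\|\to0$ and $\Lambda(F^{(j)})\to\Lambda(F)$.
\item[(b)] The functional $\Lambda'$ vanishes on $\cO_K$ if and only if, for each $m$, $\Lambda'(e^{\ii t\cdot D^0})=p_m(t)\phi(t)$ on $\R^m$ for a polynomial $p_m$ of degree at most $K$.
\end{enumerate}
\end{lemma}

Theorem \ref{thm:crit} follows at once from Proposition \ref{prop:dual} and Lemma \ref{lem:trig}(b).

\subsection{An Approximation of the Test Statistic}

Now let $m=\lceil\log\log n\rceil$ again. We write $A_n\lesssim B_n$ if $A_n\le e^{Cm^2}B_n$ for some constant $C$. A random quantity is \emph{negligible} if it is $O_P(e^{Cm^2}\lambda)$ for some $C$. Negligible quantities are $o_P(1)$, even after multiplication by $e^{Cm^2}$. Note that $\#\cT\lesssim1$ and that $n^{-c}=o(\lambda^2)$ for every $c>0$.

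Let $Q$ be defined like $\hat Q$, with $\phi$ in place of $\hat\phi$, and put $\dot\phi(t)=t\cdot\nabla\phi(t)$. Each $w$ defines a dyadic polynomial $F_w=\sum_te^{\ii t\cdot D^0}\overline{w(t)}$. Let $\Sigma$ be the symmetric operator with $(w,\Sigma w)=\|F_w\|^2$. Differentiating under the expectation shows that
\begin{equation}\label{dict}
(\dot\phi,w)=\Lambda(F_w),\qquad Qw=w\iff F_w\in\cO_K\text{ and }\E F_w=0 .
\end{equation}
For large $n$, every fixed dyadic polynomial equals $F_w$ for a vector $w$ whose norm does not depend on $n$.

\begin{proposition}\label{prop:approx}
Let the assumptions of Theorem \ref{thm:test} hold.
\begin{enumerate}
\item[(a)] The norms of $\hat Q-Q$, $\hat\Sigma-Q\Sigma Q$ and $\hat v-\dot\phi$ are negligible.
\item[(b)] Let $w_n=Qw_n$ be deterministic with $|w_n|\lesssim1$. Define \eqref{stat} with any random $\hat w=\hat Q\hat w$ for which $|\hat w-w_n|$ is negligible. Then, with $F_n=F_{w_n}$ and $\kappa_n^2=\max(\|F_n\|^2,m^{-1})$,
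\[
T_n(\omega)=\frac1{\kappa_n\sqrt n}\sum_{i=1}^N\Big(\omega(i/n)-\int\omega\Big)\tau^iF_n+\vartheta\,\frac{\Lambda(F_n)}{\kappa_n}\int\omega h+o_P(1).
\]
For $\omega=1_{[0,x]}$, the remainder is also $o_P(1)$ in $L^2(dx)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:clt}
Assume (A1). Let $G_n$ be centered functions of $Y_0,\dots,Y_m$ with $\sup|G_n|\lesssim1$ and $\|G_n\|\to v<\infty$. For $\omega$ of bounded variation, $n^{-1/2}\sum_{i\le N}\omega(i/n)\tau^iG_n$ converges in distribution to $N(0,v^2\int\omega^2)$. The variances converge as well, uniformly over $\omega$ with bounded supremum and bounded total variation.
\end{lemma}

In particular, the variables $\Delta_n(F)$, $F\in\cC$, are asymptotically jointly normal with covariances $\langle F,G\rangle$.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{No test does better.} Let $\psi$ have level $\eta$, and let $s$ be a finite combination of the $S_\nu$. Take $\zeta^0,\zeta^1$ from Proposition \ref{prop:imit}(a) and put $\bar\psi(y)=\E\psi(y+\zeta^0)$. The minimal power of $\psi$ is at most $\E_{P_n}\bar\psi$. Since $\zeta^1$ is admissible,
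\[
\E(\bar\psi\,U_1^F)\le\eta+C_R\|F-s\|+o(1).
\]
For $G\in\cC$ we have $\E_{P_n}(1-\bar\psi)\ge\E[(1-\bar\psi)U_1^G]-\E(U_1^G-L_n)_+$. Hence, for every $c\ge0$,
\[
\E_{P_n}\bar\psi\le c\,\E(\bar\psi\,U_1^F)+\E(U_1^G-c\,U_1^F)_++(1-\E U_1^G)+\E(U_1^G-L_n)_+ .
\]
Let $n\to\infty$, then $F\to s$ and $G\to g$, and finally $R\to\infty$. For fixed $R$, the variable $U_1^G$ is bounded and at most $e^{\Delta_n(G)-\|G\|^2/2}$, so the last term vanishes by Definition \ref{def:score}. The central limit theorem handles the two middle terms. We obtain
\[
\limsup_n\pi_n\le c\,\eta+\E\big(e^{\xi_g-\|g\|^2/2}-c\,e^{\xi_s-\|s\|^2/2}\big)_+ ,
\]
where $(\xi_g,\xi_s)$ is centered normal with covariances given by $\langle\cdot,\cdot\rangle$. By the Neyman--Pearson lemma for a Gaussian shift, the infimum over $c$ is $\Phi(\|g-s\|-z_\eta)$. Now take the infimum over $s$.

\emph{The bound is attained.} If $d_K(g)=0$, take $\psi\equiv\eta$. Otherwise, Proposition \ref{prop:dual} and Lemma \ref{lem:trig}(a) provide a centered dyadic polynomial $F=F_w\in\cO_K$ with $\langle g,F\rangle/\|F\|$ arbitrarily close to $d_K(g)$. Use $T_n(h)$ with $\hat w=\hat Qw$.

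Under any law satisfying (A1), Proposition \ref{prop:approx} applies with $w_n=Qw$, where $Q$ belongs to that law. By Lemma \ref{lem:clt}, all subsequential limits of $T_n(h)$ are centered normal with variance at most one. This gives the level. Under $P$ we have $Qw=w$, so $T_n(h)=\Delta_n(F)/\|F\|+o_P(1)$ along every sequence of trends in $\cM_\gamma$. By Definition \ref{def:score} and Le Cam's third lemma, its limit under $P_n$ is $N(\langle g,F\rangle/\|F\|,1)$. With a nominal level slightly below $\eta$, the test has level at most $\eta$ under $P$ for all large $n$. Thus $\liminf\pi_n\ge\Phi(d_K(g)-z_\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:test}}

Put $w_n=(Q\Sigma Q+m^{-1})^{-1}Q\dot\phi$. The inverses in $w_n$ and $\hat w$ have norm at most $m$. By Proposition \ref{prop:approx}(a) and the resolvent identity, $|\hat w-w_n|$ is negligible, so part (b) of that proposition applies.

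By \eqref{dict}, $w_n$ maximizes $2\Lambda(F_w)-\|F_w\|^2-m^{-1}|w|^2$ over the range of $Q$. The maximum is
\[
J_n=\Lambda(F_n)=\|F_n\|^2+m^{-1}|w_n|^2 .
\]
Since $F_n\in\cO_K$, we have $J_n+m^{-1}|w_n|^2=2\Lambda(F_n)-\|F_n\|^2\le I_K$. On the other hand, inserting the fixed dyadic polynomials of Lemma \ref{lem:trig}(a) gives $\liminf J_n\ge I_K$. So $J_n\to I_K$. If $0<I_K<\infty$, it follows that $\|F_n\|/\kappa_n\to1$ and $\Lambda(F_n)/\kappa_n\to\sqrt{I_K}$. If $I_K=\infty$, then eventually $\Lambda(F_n)/\kappa_n\ge\sqrt{J_n}\to\infty$. In all cases $\|F_n\|/\kappa_n\le1$.

Pass to a subsequence along which $\|F_n\|/\kappa_n\to v\in[0,1]$, and apply Lemma \ref{lem:clt} to $G_n=F_n/\kappa_n$. The random term in Proposition \ref{prop:approx}(b) converges to $N(0,v^2)$ for $\omega=h$. For $\omega=1_{[0,x]}$, its finite dimensional distributions converge to those of $vB$. Its increments have variance at most $|x-x'|+o(1)$, uniformly. Approximation by step processes therefore gives weak convergence in $L^2[0,1]$. All three assertions follow. \qed

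\subsection{Proof of Theorem \ref{thm:opt}}

(a) We have $I_K=0$ exactly when $\Lambda$ vanishes on $\cO_K$. By Lemma \ref{lem:trig}(b), this means that $t\cdot\nabla\phi(t)=p_m(t)\phi(t)$ for every $m$, with $\deg p_m\le K$. For a Gaussian process this holds with a quadratic $p_m$.

Conversely, the identity forces $p_m(0)=0$. Solving it along a line shows that $x\mapsto\phi(xt)$ is the exponential of a polynomial of degree at most $K$. For $K=1$ this gives $Y_1=Y_0$ almost surely, contradicting (A1). For $K\ge2$, Marcinkiewicz's theorem shows that every $t\cdot D^0$ is normal. Thus the increments are jointly Gaussian. Since $Y_j-M^{-1}\sum_{i=1}^MY_i\to Y_j$ in $L^2$ as $M\to\infty$, the process $Y$ is Gaussian.

(b) Let $L_n$ belong to the scale alternative. Proposition \ref{prop:imit}(b) gives
\[
\E|L_n-U_1^F|\le2C_R\|F-\vartheta g_\sigma\|+2\E(1-U_0^F)+o(1).
\]
Outside an event whose limiting probability tends to zero as $R\to\infty$, we have $U_0^F=1$ and $U_1^F=e^{\Delta_n(F)-\|F\|^2/2}$. Letting $n\to\infty$, $F\to\vartheta g_\sigma$ and $R\to\infty$ in this order verifies Definition \ref{def:score}. By Proposition \ref{prop:dual},
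\[
I_K=\sup_{F\perp\cN_K}\big(2\langle g_\sigma,F\rangle-\|F\|^2\big)=d_K(g_\sigma)^2 .
\]

(c) Write $\sigma_i=\sigma(i/n)$. Choose $x=x_n>0$ with $\max_i|\sigma_i-1|\le x^2=o(n^{-2\gamma}/\log n)$, and let $Y'$ be an independent copy of $Y$. Then $\tilde Y=Y\cos x+Y'\sin x$ and $\tilde Y'=-Y\sin x+Y'\cos x$ are again independent copies of $Y$. Put $c_i=(\sigma_i-\cos x)/\sin x$ and $c_i'=c_i\cos x-\sin x$. Direct calculation gives
\[
Y_i+c_iY_i'=\sigma_i\tilde Y_i+c_i'\tilde Y_i' .
\]
Both $c_i$ and $c_i'$ are $O(x)$. So the two random trends in this identity have maximum $O_P(x\sqrt{\log n})=o_P(n^{-\gamma})$, and they are admissible with probability tending to one. The same observations thus arise under both hypotheses. \qed

\section{Extensions}

\subsection{Lipschitz Trends}

For Lipschitz $h$, Theorem \ref{thm:main} also holds with $K=1$ and $1/2\le\gamma\le1$. The construction of the test is unchanged. For the other half, $\cN_1$ consists of the multiples $s=cS_{(0)}$. In Appendix \ref{app:imit}, take $A_\theta\psi(y)=\psi((y_i+\theta ca_i)_i)$, first for smooth $\psi$ and then for all tests by approximation. This proves the inequality of Proposition \ref{prop:imit}(a) with the trends $0$ and $ch/\sqrt n$, which are admissible for large $n$. Hence, for regular noise, the test $T_n(h)$ with $K=1$ is optimal under the Lipschitz trends of \cite{SWFD}.

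\subsection{Fixed Alternatives}

The test of \cite{SWFD} is consistent against every fixed positive c\`adl\`ag $\sigma$ that is bounded away from zero and not almost everywhere constant. Our tests gain this property from a second rejection rule. Let $\xi_i=\exp(-|X_{i+1}-X_i|)$, with average $\bar\xi$, and reject also if
\[
\int_0^1\Big|\frac1n\sum_{i<nx}(\xi_i-\bar\xi)\Big|\,dx>\frac1m .
\]
Under (M), the trend changes the left side by $O(n^{-c})$ for some $c>0$. In the setting of Theorem \ref{thm:test}, the rule therefore rejects with probability tending to zero. Under a fixed alternative the left side has a positive limit, because $x\mapsto\E e^{-x|Y_1-Y_0|}$ is strictly decreasing.

\subsection{Limitations}

We do not determine the optimal power at the critical exponents $\gamma=1/4,1/6,\dots$. Our limits are uniform in the trend but pointwise in the law of the noise. Example \ref{ex} shows that $I_K$ can be arbitrarily small near a Gaussian law, in agreement with the worst-case rates of \cite{WBCL,KK}. The tuning constants in Section \ref{sec:test} were chosen for the proofs, and we make no claim about finite sample performance.

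\appendix
\section{Proofs}

Standard results that we use are stated in Section \ref{app:lit}. Constants $C$ may change from line to line.

\subsection{Preliminaries}

\begin{lemma}\label{lem:ql}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] Let $S\in L^r(P)$ for some $r>2$, and suppose that $\epsilon_k=\|S-\E(S\mid Y_{-k},\dots,Y_k)\|_2$ is summable. Then $S$ has absolutely summable autocovariances, $\Var\Delta_n(S)\to\|S\|^2$, and $S$ is a $\|\cdot\|$-limit of elements of $\cC$. This applies to the $S_\nu$, to $g_\sigma$, and to polynomials of degree at most $K$.
\item[(b)] If $S\in L^r(P)$, $r>2$, depends on $M$ consecutive coordinates, then $\|S\|^2\le C_rM\|S\|_r^2$.
\item[(c)] Let $2\le q\le\max(2K,4)$, and let each $\xi_l$ be $Y_0$ or an element of $\cC$. The joint cumulants of $\xi_1,\tau^{k_2}\xi_2,\dots,\tau^{k_q}\xi_q$ are absolutely summable over $k_2,\dots,k_q$.
\end{enumerate}
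\end{lemma}

\begin{proof}
Part (b) follows from Davydov's inequality. The same inequality gives, for $k\ge3$,
\[
|\Cov(S,\tau^kS)|\le2\|S\|_2\,\epsilon_{\lfloor k/3\rfloor}+8\,\alpha(\lfloor k/3\rfloor)^{1-2/r}\|S\|_r^2 .
\]
This proves summability, and the variances converge by dominated convergence. The variables $S-\E(S\mid Y_{-j},\dots,Y_j)$ obey the same bound up to a constant, uniformly in $j$, and they tend to zero in $L^2$. So they tend to zero in $\|\cdot\|$. By (b), each $\E(S\mid Y_{-j},\dots,Y_j)$ can be approximated by elements of $\cC$. The hypotheses for $g_\sigma$ follow from (A3) and H\"older's inequality.

For (c), split the variables at the largest gap $k$ between their positions. Each mixed moment differs from the product of its two parts by at most $C\alpha(k-C)^{1-q/p}$. The cumulant computed from the factorized moments is zero. Only polynomially many configurations have largest gap $k$.
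\end{proof}

We will use the following \emph{finite dimensional correction}. Let $\mathsf L$ be a linear map from a vector space of functions to $\R^d$, and suppose that $\mathsf LF^{(j)}\to0$. Let $\mathsf R$ be a linear right inverse of $\mathsf L$ on its range. Then $F^{(j)}-\mathsf{RL}F^{(j)}$ lies in the kernel of $\mathsf L$, and the correction tends to zero in every seminorm.

\begin{proof}[Proof of Lemma \ref{lem:trig}]
(a) After a shift, $F$ is a function of $D^0$ for some $m$. Cut it off smoothly at distance of order $2^j$, extend it with period $2\pi2^j$ in each variable, and truncate its Fourier series. This gives dyadic polynomials that converge to $F$ pointwise and boundedly, together with their derivatives up to order $K$. By dominated convergence, they converge in $\|\cdot\|$, the values of $\Lambda$ converge, and their expected derivatives of orders $1,\dots,K$ tend to zero. Apply the finite dimensional correction within the dyadic polynomials in these $m$ variables, and subtract the means.

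(b) Fix $m$. Among the functions of $D^0$ in $\cC$, the space $\cO_K$ is the common kernel of finitely many functionals, the expected derivatives of orders $1,\dots,K$ in $D^0$. A functional that vanishes on it is a linear combination of these. Evaluating at $e^{\ii t\cdot D^0}$ gives the stated identity. Conversely, that identity implies $p_m(0)=0$ and $\Lambda'(F)=\E[p_m(-\ii\nabla)F]$ for trigonometric polynomials. So $\Lambda'$ vanishes on the dyadic polynomials in $\cO_K$, and by (a) on all of $\cO_K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
By (A1), $\sum_k(1+|k|)|\Cov(G_n,\tau^kG_n)|\lesssim1$. Since $\omega$ has bounded variation, it follows that, for every interval $A$,
\[
\Big|\Var\sum_{i\in A}\omega(i/n)\tau^iG_n-\|G_n\|^2\sum_{i\in A}\omega(i/n)^2\Big|\lesssim1 .
\]
This proves the assertion on variances. Now alternate long blocks of length $\lfloor n^{0.45}\rfloor$ with short blocks of length $\lfloor n^{0.4}\rfloor$. The short blocks and the remainder contribute a variance $\lesssim n^{-0.05}$ to the normalized sum. The characteristic function of the sum over the long blocks factorizes up to an error $O(n^{0.55}\alpha(\lfloor n^{0.4}\rfloor-m))$, which is $o(1)$ because $\alpha(k)=O(k^{-2})$. The normalized long block sums are $\lesssim n^{-0.05}$, and their variances add up to $v^2\int\omega^2+o(1)$. Lindeberg's theorem applies.
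\end{proof}

\subsection{Proof of Proposition \ref{prop:imit}}\label{app:imit}

(a) Shifts do not change $s$ in $\cH$, so we may write $s=\sum_\nu c_\nu S_\nu$ with all entries of all $\nu$ in $\{0,\dots,k\}$. Put
\[
\cD_i=\sum_\nu c_\nu\partial_{\nu+i},\qquad\cD=\sum_{i=1}^{n-k}a_i\cD_i .
\]

\emph{Step 1: the trends.} Choose $\gamma<\gamma'<1/(2K)$. Put $\delta=n^{-\gamma'}$ and $\varepsilon=n^{-1/2}\delta^{-K}$, and choose an integer $M$ with $\varepsilon^{M+1}\le n^{-3}$. Let $\mathcal G_i$ be convolution with the $N(0,\delta^2I)$ density in the coordinates $i,\dots,i+k$. On bounded functions on $\R^n$, define the commuting operators
\[
A_{i,\theta}=\sum_{q=0}^M\frac{(\theta a_i\cD_i)^q}{q!}\,\mathcal G_i,\qquad A_\theta=\prod_{i=1}^{n-k}A_{i,\theta},\qquad0\le\theta\le1 .
\]
Letting the derivatives act on the Gaussian density, we see that $(a_i\cD_i)^q\mathcal G_i$ has operator norm $O(\varepsilon^q)$ for the supremum norm. We also see that $A_{i,\theta}\psi(y)$ is the integral of $\psi(y+z)$ against a signed kernel of total mass one. This kernel is the Gaussian density times $1+r(z/\delta)$, where $r$ is a polynomial of bounded degree with coefficients $O(\varepsilon)$.

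Since $\varepsilon$ is a negative power of $n$, the kernel is positive on the cube $\|z\|_\infty\le\delta\log n$ for large $n$. Its total variation outside this cube is $O(n^{-3})$. Restrict it to the cube and normalize it to a probability density. Let $\zeta^\theta$ be the sum over $i$ of independent vectors with these densities, placed in the coordinates $i,\dots,i+k$. Then $\|\zeta^\theta\|_\infty\le(k+1)\delta\log n=o(n^{-\gamma})$, and
\begin{equation}\label{prob}
A_\theta\psi(y)=\E\,\psi(y+\zeta^\theta)+O(n^{-2})
\end{equation}
uniformly in $\psi$, $y$ and $\theta$. Furthermore,
\[
\partial_\theta A_{i,\theta}-a_i\cD_iA_{i,\theta}=-\frac{\theta^M}{M!}(a_i\cD_i)^{M+1}\mathcal G_i
\]
has norm $O(n^{-3})$, and each $A_{i,\theta}$ has norm $1+O(n^{-3})$. The product rule gives
\begin{equation}\label{evol}
\partial_\theta A_\theta=\cD A_\theta+O(n^{-2})
\end{equation}
in operator norm. Every coordinate is smoothed, so $A_\theta\psi\in\cC$.

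\emph{Step 2: integration by parts.} Write $\Delta=\Delta_n(F)$, $U=u_\theta(\Delta)$ and $U'=u_\theta'(\Delta)$. Let $\Psi\in\cC$ with $|\Psi|\le2$. We claim that, uniformly in $\Psi$ and $\theta$,
\begin{equation}\label{ibp}
\E(U\,\cD\Psi)=\E\big[\Psi\big(\Delta_n(s)\,U-\langle s,F\rangle U'\big)\big]+o(1).
\end{equation}
Put $S_\emptyset=1$, and let $\nu'\subset\nu$ range over the $2^{|\nu|}$ subtuples of $\nu$. Leibniz's rule gives $U\partial_\nu\Psi=\sum_{\nu'\subset\nu}(-1)^{|\nu'|}\partial_{\nu\setminus\nu'}(\Psi\,\partial_{\nu'}U)$. By (A3),
\[
\E(U\,\partial_{\nu+i}\Psi)=\sum_{\nu'\subset\nu}(-1)^{|\nu'|}\,\E\big[\Psi\,(\tau^iS_{\nu\setminus\nu'})\,\partial_{\nu'+i}U\big].
\]
Each partial derivative of $\Delta$ of order $1,\dots,K$ is uniformly $O(n^{-1/2})$. So for $\nu'\ne\emptyset$,
\[
\partial_{\nu'+i}U=U'\,\partial_{\nu'+i}\Delta+O(n^{-1})
=U'a_i\,\tau^i\Big(\sum_l\partial_{\nu'}\tau^lF\Big)+O\big(n^{-1}+n^{-1/2}o_i\big).
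\]
The sum over $l$ is finite. The number $o_i$ is the oscillation of $h$ over a bounded number of grid points around $i/n$, or $1$ near the boundary, and $\sum_io_i=O(1)$. Multiplying by $a_ic_\nu$ and summing yields
\[
\E(U\,\cD\Psi)=\E\Big[\Psi\Big(\Delta_n(s)\,U+U'\sum_ia_i^2\,\tau^i\Gamma\Big)\Big]+O(n^{-1/2}),
\]
where
\[
\Gamma=\sum_\nu c_\nu\sum_{\emptyset\ne\nu'\subset\nu}(-1)^{|\nu'|}S_{\nu\setminus\nu'}\sum_l\partial_{\nu'}\tau^lF .
\]
By (A3), $\E(S_{\nu\setminus\nu'}\sum_l\partial_{\nu'}\tau^lF)=\sum_l\E\,\partial_\nu\tau^lF=\langle S_\nu,F\rangle$ for every $\nu'$. The signs $(-1)^{|\nu'|}$ over nonempty $\nu'$ add up to $-1$. Hence $\E\Gamma=-\langle s,F\rangle$. By the ergodic theorem and approximation of $h^2$ by step functions, $\sum_ia_i^2\tau^i\Gamma\to\E\Gamma$ in $L^1$. This proves \eqref{ibp}.

\emph{Step 3: interpolation.} Let $H(\theta)=\E[(A_{1-\theta}\psi)(Y)\,U_\theta^F]$. Apply \eqref{pde}, \eqref{evol} and \eqref{ibp} with $\Psi=A_{1-\theta}\psi$. Uniformly in $\psi$ and $\theta$,
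\[
H'(\theta)=\E\big[\Psi\big((\Delta_n(F)-\Delta_n(s))\,U-\langle F-s,F\rangle U'\big)\big]+o(1).
\]
The variables $U$ and $U'$ are bounded by a constant that depends only on $R$ and $\|s\|$. By Lemma \ref{lem:ql}(a), $|H'(\theta)|\le C_R\|F-s\|+o(1)$. Integrate over $\theta$ and use \eqref{prob}.

(b) Applying (A3) to cut-off versions of $y_jF$ gives $\E(Y_j\partial_jF)=\E(F\,\tau^jg_\sigma)$. Summing over $j$ shows that $\Lambda(F)=\langle g_\sigma,F\rangle$.

The asserted inequality compares two finite measures on $\R^n$, so it suffices to treat smooth $\psi$ with compact support. Put $A_\theta\psi(y)=\psi((e^{\theta\vartheta a_i}y_i)_i)$ and $\cD=\vartheta\sum_ia_iy_i\partial_i$. Then $\partial_\theta A_\theta=\cD A_\theta$ exactly. For $\Psi=A_{1-\theta}\psi$, condition (A3) applied to $y_iU\Psi$ gives
\[
\E(U\,Y_i\,\partial_i\Psi)=\E\big[\Psi\,(U\,\tau^ig_\sigma-Y_i\,\partial_iU)\big].
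\]
Now expand $\partial_iU$ as in Step 2. This proves \eqref{ibp}, with $\Gamma=-\vartheta Y_0\sum_l\partial_0\tau^lF$ and $\E\Gamma=-\vartheta\Lambda(F)=-\langle s,F\rangle$. Step 3 is unchanged. \qed

\subsection{Proof of Proposition \ref{prop:dual}}

For $F\in\cC$ we have $\langle S_\nu,F\rangle=\sum_k\E\,\partial_{\nu+k}F$, so $\cO_K\subset\cN_K^\perp$. For the converse, let $\mathcal I$ be the set of tuples of length at most $K$ with first entry $0$. Every tuple is a translate of exactly one member of $\mathcal I$.

\emph{Step 1: a Bessel inequality.} By (A3), $S_\nu$ is orthogonal in $L^2(P)$ to every function that does not depend on some coordinate listed in $\nu$. Suppose that $\nu$ and $\nu'$ have Hausdorff distance $d\ge2$, say because $\nu'$ has an entry at distance $d$ from $\nu$. Then $S_{\nu'}$ is orthogonal to $\E(S_\nu\mid Y_j:\operatorname{dist}(j,\nu)\le d-1)$. Therefore $|\E S_\nu S_{\nu'}|\le Cd^{-K-1}$.

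For fixed $\nu$, there are $O(d^K)$ tuples within Hausdorff distance $d$. Summing over dyadic ranges of $d$ gives $\sup_\nu\sum_{\nu'}|\E S_\nu S_{\nu'}|<\infty$. So the Gram matrix $(\langle S_\nu,S_{\nu'}\rangle)_{\nu,\nu'\in\mathcal I}$ has bounded absolute row sums. By Schur's test it is bounded on $\ell^2(\mathcal I)$, which means that
\begin{equation}\label{bessel}
\sum_{\nu\in\mathcal I}\langle S_\nu,G\rangle^2\le C\|G\|^2\qquad\text{for all }G\in\cH .
\end{equation}

\emph{Step 2: Appell polynomials.} Let $\mathsf p(x)=\sum_{1\le|\nu|\le K}b_\nu x_\nu$ be a finite sum, where $x_\nu=x_{j_1}\cdots x_{j_r}$. There is a unique polynomial $\mathsf p^*$ with $\E\,\mathsf p^*(Y+x)=\mathsf p(x)$, because averaging over $Y$ is a unipotent linear map on polynomials. It is $\mathsf p^*(Y)=\sum_\nu b_\nu\,{:}Y_\nu{:}$, where ${:}Y_\nu{:}$ is the Appell polynomial.

In the diagram formula for $\E({:}Y_\nu{:}\,{:}Y_{\nu'}{:})$, every cumulant involves at least one entry of $\nu$. For fixed $\nu$, the sum over $\nu'$ of the absolute value of each term thus factorizes into sums that are bounded by Lemma \ref{lem:ql}(c). Hence $\sup_\nu\sum_{\nu'}|\E({:}Y_\nu{:}\,{:}Y_{\nu'}{:})|<\infty$. Translates are equal in $\cH$, so Schur's test gives
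\begin{equation}\label{appell}
\|\mathsf p^*(Y)\|^2\le C\sum_{\nu\in\mathcal I}\Big(\sum_kb_{\nu+k}\Big)^2 .
\end{equation}

\emph{Step 3: passing to differences.} Let $g\perp\cN_K$ and $\epsilon>0$. By density and the finite dimensional correction, there is $F\in\cC$ with $\|F-g\|<\epsilon$ and $\langle S_{(0)},F\rangle=0$. The latter says that $F'=\sum_j\partial_jF$ has mean zero. Put $\bar Y=M^{-1}\sum_{j=1}^MY_j$ and $G=F((Y_j-\bar Y)_j)$. Then $G\in\cC$ depends only on differences, and
\[
G=F-\bar YF'+\mathcal R,\qquad|\mathcal R|\le C\bar Y^2 .
\]
For $2<r<p/2$, Yokoyama's inequality gives $\|\mathcal R\|_r=O(M^{-1})$. By Lemma \ref{lem:ql}(b), $\|\mathcal R\|^2=O(M^{-1})$. Next,
\[
\|\bar YF'\|^2=M^{-2}\sum_{j,j'=1}^M\sum_k\Cov\big(Y_jF',\,Y_{j'+k}\,\tau^kF'\big).
\]
All four variables are centered. So each covariance is a fourth cumulant plus two products of covariances. By Lemma \ref{lem:ql}(c), the sum over $j'$ and $k$ is bounded uniformly in $j$. Thus $\|\bar YF'\|^2=O(M^{-1})$, and $\|G-g\|<2\epsilon$ for large $M$.

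\emph{Step 4: imposing all constraints.} Let $\mathsf p$ be the Taylor polynomial of degree $K$ at $0$ of $x\mapsto\E G(Y+x)-\E G$. Its coefficients are $b_\nu=\E\,\partial_\nu G/|\nu|!$. Since $g\perp S_\nu$, we have $\sum_kb_{\nu+k}=\langle S_\nu,G-g\rangle/|\nu|!$. By \eqref{bessel} and \eqref{appell},
\[
\|\mathsf p^*(Y)\|\le C\|G-g\|\le2C\epsilon,
\]
where $C$ does not depend on $F$ or $M$.

The polynomial $\mathsf p$ is invariant under adding a constant to all coordinates. By uniqueness, so is $\mathsf p^*$. Therefore $G-\mathsf p^*$ is a function of finitely many differences, and its expected derivatives of orders $1,\dots,K$ vanish by construction. Multiply it by a smooth cut-off in these differences at a radius tending to infinity. The resulting elements of $\cC$ converge in $L^r$ for some $r>2$, hence in $\cH$, and their expected derivatives tend to zero. The set of coordinates is now fixed, so the finite dimensional correction moves them into $\cO_K$. Thus $g$ is within a constant multiple of $\epsilon$ from $\cO_K$. \qed

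\subsection{Proof of Proposition \ref{prop:approx}}

In this proof, bars denote averages over $1\le i\le N$, the letter $c$ denotes a positive constant, and $O^*(x)$ denotes a quantity whose modulus is $\lesssim x$ uniformly in $i$ and $t\in[-m,m]^m$. Put $Z_i^0=\tau^ie^{\ii t\cdot D^0}$, and let $d_i$ be the vector of increments of $\mu$ that corresponds to $D_i$. Define
\[
\rho_i=\min(1,m\|d_i\|_1),\qquad\tilde d_i=d_i1_{\{\rho_i<1\}},\qquad\rho_*^{K+1}=\frac1N\sum_i\rho_i^{K+1}.
\]
Then $|t\cdot\tilde d_i|\le\rho_i$ and $\bar\rho\le\rho_*$. By (M), $\rho_*^{K+1}\lesssim n^{-1/2-\epsilon}$. For an array $\Xi=(\Xi_i)$ of random functions on $\cT$, define the seminorm
\[
\sn{\Xi}^2=\sup\frac1n\sum_j\E\Big|\sum_{i\in A_j}c_i\Xi_i\Big|^2,
\]
with the supremum over all families of disjoint sets $A_j\subset\{1,\dots,N\}$ and all numbers $|c_i|\le1$. By (A1), $\sn{Z^0-\phi}\lesssim1$ and $\E|\hat\phi-\E\hat\phi|^2\lesssim n^{-1}$.

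\emph{Step 1: expectations.} Replace the scale in $D_i$ by the constant $e^{\vartheta a_i}$, and expand $\phi(e^{\vartheta a_i}t)$ to first order, which needs only two moments. This gives
\[
\E Z_i=e^{\ii t\cdot\tilde d_i}\phi+\vartheta a_i\dot\phi+O^*(r_i),\qquad
r_i=\rho_i^{K+1}+\frac{\rho_i}{\sqrt n}+\frac1n+\sum_{j=i}^{i+m-1}|a_{j+1}-a_j| .
\]
The bound is trivial when $\rho_i=1$. We have $\bar r\lesssim n^{-1/2-c}$ and $|\bar a|\lesssim n^{-3/2}$. With $e(t)=N^{-1}\sum_ie^{\ii t\cdot\tilde d_i}$, averaging gives $\E\hat\phi=e\phi+O^*(\bar r)$.

For $0\le x\le1$ we have $\operatorname{Re}e(xt)\ge\cos1$, and the $q$th derivative of $e(xt)$ in $x$ is at most $\rho_*^q$ in modulus for $q\le K+1$. So the $q$th derivative of $x\mapsto e^{\ii xt\cdot\tilde d_i}/e(xt)$ is $O((\rho_i+\rho_*)^q)$. At $x=0$ it is a homogeneous real polynomial of degree $q$ in $\ii t$. Taylor's formula provides $p_i\in\mathcal P_K$ with
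\[
\max_{\cT}|p_i|\le C(\rho_i+\rho_*),\qquad\frac{e^{\ii t\cdot\tilde d_i}}{e(t)}=1+p_i(t)+O(\rho_i^{K+1}+\rho_*^{K+1}).
\]
Multiplying by $e\phi$, we conclude that
\begin{equation}\label{mean}
\E Z_i=(1+p_i)\,\E\hat\phi+\vartheta a_i\dot\phi+R_i,\qquad\frac1N\sum_i|R_i|\lesssim n^{-1/2-c}.
\end{equation}

\emph{Step 2: fluctuations.} Let $V_i=Z_i-Z_i^0-\E(Z_i-Z_i^0)$. Then $|V_i(t)|\le4$ and $\E|V_i(t)|\lesssim\rho_i+n^{-1/2}$. Since $\alpha(k)=O(k^{-2})$,
\[
\sum_j|\E(V_i,V_j)|\lesssim\sum_j\min\big(\alpha(|i-j|-m),\,\rho_i+n^{-1/2}\big)\lesssim(\rho_i+n^{-1/2})^{1/2}.
\]
By concavity, $\sn V^2\lesssim(\rho_*+n^{-1/2})^{1/2}$. The projection $\hat Q$ annihilates $(1+p_i)\hat\phi$. Subtracting this function from $Z_i$ and using \eqref{mean}, we obtain
\begin{equation}\label{key}
\hat QZ_i=\hat Q\big(Z_i^0-\bar Z^0+\vartheta a_i\dot\phi+\Xi_i\big),\qquad\Xi_i=V_i-\bar V-p_i(\hat\phi-\E\hat\phi)+R_i .
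\end{equation}
The first two terms of $\Xi$ each have seminorm at most $\sn V$. The third has seminorm at most
\[
n^{-1/2}\sum_i\max_\cT|p_i|\;\big(\E|\hat\phi-\E\hat\phi|^2\big)^{1/2}\lesssim\rho_* ,
\]
and the fourth at most $n^{-1/2}\sum_i|R_i|$. Hence $\sn\Xi\lesssim n^{-c}$.

\emph{Step 3: proof of (a).} Uniformly on $[-m,m]^m$, we have $\E|\hat\phi(t)-\phi(t)|\lesssim\rho_*+n^{-1/2}$. The difference quotient of $\phi$ differs from $\dot\phi$ by $O^*(\lambda)$. So $|\hat\phi-\phi|$ and $|\hat v-\dot\phi|$ are negligible.

For large $n$, we have $|\phi(t)|\ge1/2$ on the subgrid $\{0,2^{-m},\dots,K2^{-m}\}^m$. Newton's interpolation formula on this subgrid gives $\max_\cT|p|\lesssim|p\phi|$ for $p\in\mathcal P_K$. It follows that $|p\hat\phi-p\phi|\le\delta_n|p\phi|$ for all such $p$, with a negligible $\delta_n$. If $\delta_n\le1/2$, every unit vector in either of the spaces $\mathcal P_K\phi$ and $\mathcal P_K\hat\phi$ is within $2\delta_n$ of the other space. Thus $\hat Q-Q$ has norm at most $4\delta_n$.

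Put $W_j=\ell^{-1/2}\sum_{i\in B_j}(Z_i^0-\phi)$. By \eqref{key},
\[
\hat\Sigma=\frac1b\sum_j\big(\hat Q(W_j+W_j')\big)^{\otimes2},\qquad\frac1b\sum_j\E|W_j'|^2\lesssim\frac\ell n+\sn\Xi^2 .
\]
Since $\E|W_j|^2\lesssim1$, the terms involving $W_j'$ are negligible by the Cauchy--Schwarz inequality. By (A1), $\E W_j^{\otimes2}-\Sigma$ has norm $\lesssim\ell^{-1}$. Finally, $|W_j|^2\lesssim\ell$, so Davydov's inequality bounds the variance of each entry of $b^{-1}\sum_jW_j^{\otimes2}$ by a quantity $\lesssim\ell^2/b\lesssim n^{-1/4}$. This proves (a).

\emph{Step 4: proof of (b).} By (a), $\hat\kappa^2-\kappa_n^2$ is negligible, and both terms are at least $m^{-1}$. Since $\hat w=\hat Q\hat w$, identity \eqref{key} gives
\[
\hat\kappa\,T_n(\omega)=\Big(\frac1{\sqrt n}\sum_i\omega(i/n)\big(Z_i^0-\bar Z^0+\vartheta a_i\dot\phi+\Xi_i\big),\ \hat w\Big).
\]
The first argument has second moment $\lesssim1$, and its part involving $\Xi$ has second moment $\lesssim n^{-c}$. Up to negligible errors, we may therefore drop $\Xi$ and replace $\hat w$ by $w_n$ and $\hat\kappa$ by $\kappa_n$. Now use \eqref{dict}, and replace the Riemann sums of $\omega$ and $\omega h$ by their integrals, from which they differ by $O(m/n)$. This gives the expansion. The moment bounds are uniform in $x$ for $\omega=1_{[0,x]}$, so the remainder is also $o_P(1)$ in $L^2(dx)$. \qed

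\subsection{Auxiliary Results from the Literature}\label{app:lit}

\emph{Davydov's inequality} \cite[Section 1.2]{Dou}. If $\xi$ is a function of $(Y_i)_{i\le0}$ and $\xi'$ is a function of $(Y_i)_{i\ge k}$, then $|\Cov(\xi,\xi')|\le8\,\alpha(k)^{1-1/p-1/q}\|\xi\|_p\|\xi'\|_q$ for $p,q\in[1,\infty]$ with $1/p+1/q<1$.

\smallskip\noindent
\emph{The inequality of Volkonskii and Rozanov} \cite{VR}. If complex random variables $\xi_1,\dots,\xi_b$ of modulus at most one depend on successive blocks of $Y$ at mutual distance at least $k$, then $|\E\prod_j\xi_j-\prod_j\E\xi_j|\le16\,b\,\alpha(k)$.

\smallskip\noindent
\emph{Yokoyama's inequality} \cite{Yok}. If $\E Y_0=0$, $\E|Y_0|^p<\infty$, $2<q<p$ and $\sum_kk^{q/2-1}\alpha(k)^{1-q/p}<\infty$, then $\|Y_1+\dots+Y_M\|_q=O(\sqrt M)$.

\smallskip\noindent
\emph{The diagram formula} \cite{GS}. If the moments exist, Appell polynomials of nonempty tuples have mean zero, and $\E({:}Y_\nu{:}\,{:}Y_{\nu'}{:})$ is a sum over those partitions of the positions of $\nu$ and $\nu'$ in which every block meets both tuples. Each term is the product of the joint cumulants of the blocks.

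\smallskip\noindent
\emph{Marcinkiewicz's theorem} \cite{Mar}. If a characteristic function on $\R$ is the exponential of a polynomial, then that polynomial has degree at most two.

\end{document}
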